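# Lazy-Refusal Algorithms for Decentralized Matching Markets on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient decentralized learning in matching markets has relied on the market having two sides, and on agents coordinating a run of deferred acceptance. We show that neither is needed. Consider any network of $m$ bilateral contracts in which one extra option changes an agent's decision on at most one other contract. This covers stable roommates and many-to-many markets with substitutable, size-monotone preferences. Let each agent refuse, after a random delay, the options it does not choose. From any initial state, the market then reaches a stable outcome in $O(m^2)$ expected rounds whenever one exists. Admitting any consistent choice function outside this class makes the problem NP-hard.

When all preferences must be learned from bandit feedback, a variant with trial matches has regret $O(d\log T/\Delta^2+m^2)$, where $d$ is the maximum degree, $T$ the horizon and $\Delta$ the gap. The leading term is optimal. A second variant needs no trials and also has logarithmic regret. Finally, we prove that cumulative instability, which is $\tilde O(\sqrt T)$ in two-sided markets, is $\Omega(T^{2/3})$ on general networks.

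## 1 Introduction

Participants on a matching platform usually find out what a partner is worth only by working with that partner. Liu et al. (2020) modelled this as a multi-agent bandit problem whose goal is a stable matching. Pagare and Ghosh (2024) asked whether it can be solved when everyone is learning, nobody coordinates, and preferences have no special structure. They obtained logarithmic regret with a shared blackboard and polynomial regret without one, and listed asynchrony, transfers and changing markets as open directions. Chen et al. (2026) have since obtained logarithmic regret without a blackboard or a common clock. Two restrictions run through this line of work.

**Two sides:** The algorithms rest on the division into players and arms, usually through deferred acceptance (Gale and Shapley, 1962). Ride pooling, peer-to-peer exchange and business partnerships have no such division. There, deferred acceptance does not apply and a stable outcome may not exist. Even if one exists for the true preferences, none need exist for the estimated ones. The algorithms of Irving (1985), Feder (1992) and Fleiner (2010) handle such markets, but they are centralized and need known preferences.

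**Coordination:** The efficient learning algorithms use common phases, broadcasts, or signals encoded in proposals. The classical uncoordinated alternative is to let random blocking pairs match. This converges almost surely in marriage markets (Roth and Vande Vate, 1990), solvable roommates markets (Diamantoudi et al., 2004) and a class of many-to-many markets (Kojima and Ünver, 2008). However, it takes exponential time already in marriage markets (Ackermann et al., 2011). For general preferences, the uncoordinated learning guarantee of Liu et al. (2021) is exponential in the market size, and that of Etesami and Srikant (2024) is asymptotic.

### 1.1 Summary of Contributions

**Polynomial convergence on every network:** We study a rule called *Lazy Refusal*. An agent stores one bit per contract and needs no side, index, round number or knowledge of the market. The rule reaches a stable outcome in $O(m^2)$ expected rounds from any state (Theorem 3.1). In an unsolvable roommates market, it produces matchings that are stable after removing the fewest possible agents. To our knowledge, this is the first polynomial bound for an uncoordinated dynamic in general roommates markets.

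**Learning by all agents:** Since the initial state does not matter, agents need not agree on when exploration ends. This gives regret with an optimal leading term on every network (Theorem 3.2). Regret remains logarithmic even if no agent ever signs a contract to help another learn (Theorem 3.3).

**Limits:** Our preference domain is maximal unless NP = RP (Theorem 4.1). Thus, among domains of consistent choice functions that contain unit demand, Lazy Refusal is efficient wherever a central planner can be. We also show that learning is statistically harder without two sides (Theorem 4.2).

| | Market | Who learns | Coordination | Guarantee |
|---|---|---|---|---|
| Diamantoudi et al. (2004) | roommates | nobody | none | almost sure convergence |
| Liu et al. (2021) | two-sided | players | broadcast | $e^{O(N^4)}K^2\log^2T/\Delta^2$ |
| Kong and Li (2023)† | two-sided | players | phases, broadcast | $O(K\log T/\Delta^2)$ |
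| Pagare and Ghosh (2024)† | two-sided | all | phases, indices | polynomial in $T$ |
| Chen et al. (2026)† | two-sided | all | signalling | $O(K^4\log T/\Delta^2)$ |
| Theorem 3.1 | any network | nobody | none | $O(m^2)$ rounds |
| Theorem 3.2 | any network | all | local trials | $O(d\log T/\Delta^2)$ |
| Theorem 3.3 | any network | all | none | $O(m\log T/\Delta^2)$ |

*Table 1: Leading terms in static markets. Two-sided markets have $N$ players and $K$ arms. Rows marked † target the player-optimal matching, and the others target stability. In our protocol either party to a contract may make an offer.*

Our proofs build on several earlier ideas. Subramanian (1994) and Feder (1992) described stable roommate matchings as fixed points of a nonexpansive Boolean map. Our map is the rejection operator of Fleiner (2003) and Hatfield and Milgrom (2005). The invariant cube in Lemma A.3 is due to Bandelt and van de Vel (1987) and Feder (1992). The potential in Lemma A.2 is modelled on Papadimitriou's (1991) random walk for 2-SAT. Jagadeesan et al. (2021) used optimism to bound instability in centralized two-sided markets. For markets with transfers, related dynamics are studied by Leshno and Pradelski (2021), Lock et al. (2024) and Finster et al. (2026).

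## 2 Problem Setting

A market has a finite set of agents and a set $E$ of $m\ge1$ contracts. Each contract has two distinct parties, and a pair may share several contracts. Agent $v$ is a party to the contracts in $E_v$, where $|E_v|\le d$. An *outcome* is a set $M\subseteq E$, and $M_v=M\cap E_v$. We write $A+e$ for $A\cup\{e\}$.

**Preferences:** Offered $A\subseteq E_v$, agent $v$ chooses $C_v(A)\subseteq A$. All choice functions are *consistent*: $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$.

**Definition 2.1.** A choice function $C$ is *non-amplifying* if, for all $A$ and $e\notin A$, the sets $C(A)$ and $C(A+e)$ differ in at most one contract other than $e$.

The following are examples.

- An agent may take its best $q_v$ acceptable contracts under a strict ranking. The case $q_v=1$ is *unit demand*, and a market of unit-demand agents is a *roommates market*.
- An agent is *substitutable* if a rejected contract stays rejected when options are added. Then $C(A+e)\subseteq C(A)+e$. So it is non-amplifying exactly when it is *size monotone*, meaning that $|C(A)|$ is nondecreasing in $A$.
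- A trader may be fully substitutable and obey the laws of aggregate demand and supply (Hatfield and Kominers, 2012). If a new purchase displaces $a$ purchases and adds $b$ sales, these laws give $a+b\le1$. New sales are symmetric.

**Stable outcomes:** An outcome $M$ is *stable* if every contract outside $M$ can be assigned to one of its parties so that
$$C_v(M_v\cup B_v)=M_v\quad\text{for all }v,$$
where $B_v$ is the set assigned to $v$. A market with a stable outcome is *solvable*.

A contract $e\notin M$ *blocks* $M$ if $e\in C_v(M_v+e)$ for both parties. By consistency, a stable outcome has $C_v(M_v)=M_v$ for all $v$ and no blocking contract. Under substitutability the converse holds, by assigning each contract to a party that would reject it. Our definition is then the usual one. We call $M$ *$k$-stable* if some set of at most $k$ agents contains a party to every blocking contract.

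**Interaction:** Each agent keeps a list of standing refusals. Its *options* $O_v$ are the contracts in $E_v$ that the other party is not refusing. In each round it names some options, and a contract named by both parties is signed for that round. It may then add or withdraw refusals. An agent sees only its own options, signed contracts and rewards.

The state is $x\in\{0,1\}^{2m}$, with $x_{v,e}=1$ if $v$ refuses $e$. Define
$$f_{v,e}(x)=\mathbf 1\{e\in O_v(x)\setminus C_v(O_v(x))\}.$$
A bit $z$ is *pending* if $f_z(x)\ne x_z$. Let $\Pi(x)$ be the set of pending bits, and let $\kappa=\min_x|\Pi(x)|$. Lemma A.4 shows that $\kappa=0$ exactly when the market is solvable.

**Reward model:** In the learning problem, agent $v$ has a quota $q_v\geq1$. Each signing of $e$ gives it an independent 1-subGaussian reward with unknown mean $\mu_{v,e}\in(0,1]$. Its means are distinct, and its true choice is its best $q_v$ options. The horizon $T\ge3$ is known.

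**Regret:** The regret $R(T)$ is the expected number of rounds up to $T$ whose outcome is not $\kappa$-stable under the true preferences. In a solvable market this counts the unstable rounds, as in Basu (2025). Agent $v$ then loses at most $q_vR(T)$ against its worst stable outcome.

The *margin* of a blocking contract is the smaller of its two parties' gains from adding it, where a party with a full quota drops its worst contract. The *cumulative instability* $I(T)$ is the expected sum over rounds of the largest margin, taken as zero if nothing blocks. In solvable markets $I(T)\le R(T)$.

## 3 Algorithms for Matching Markets on Networks

*Gap*: Let $\Delta\le1$ be the smallest difference between two means of the same agent. No agent knows $\Delta$. We use the confidence radius $r(k)=2\sqrt{\log T/k}$, with $r(0)=\infty$. All proofs are in the Appendix.

### 3.1 Known Preferences: Lazy Refusal

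Each agent aims to refuse exactly the options it does not choose, and makes each correction after a random delay.

> **Algorithm 1: Lazy Refusal (view of agent $v$)**
>
> **Input:** a private probability $p_v\in(0,1/2]$ and any initial refusals.
>
> In every round:
> 1. Observe $O_v$ and name $C_v(O_v)$.
> 2. Update each $e\in E_v$ independently with probability $p_v$: refuse $e$ if $e\in O_v\setminus C_v(O_v)$, and otherwise withdraw any refusal of $e$.

**Convergence Guarantee**

**Theorem 3.1.** *Suppose all agents are non-amplifying and run Algorithm 1 from an arbitrary state. Let $\delta=\min_vp_v$.*

*(a) In a solvable market, the state stops changing after at most $4m^2/\delta^2$ rounds in expectation. The same stable outcome is signed from then on.*

*(b) In any market, the outcome is $\kappa$-stable outside a set of rounds of expected size at most $4m^2/\delta^2$. In a roommates market, the exceptional agents in each remaining round can be taken to be unmatched. Moreover, $\kappa$ is then the least number of agents whose removal leaves a solvable market.*

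*(c) For every even $m\ge4$, there are a solvable market and an initial state from which Algorithm 1 with all $p_v=1/2$ needs $m^2/2$ expected rounds to reach stability.*

**Remark (Unsolvable markets).** Part (b) produces the maximum stable matchings of Tan (1990), although no agent ever detects that the market is unsolvable.

**Remark (Changes and transfers).** The bound applies afresh after any arrival, departure or change of preferences, with no restart. Transfers from a finite grid are covered by using one contract for each pair and price.

### 3.2 Learning with Trials

We first let an agent ask a neighbour for a one-round trial. The degree bound $d$ is known.

> **Algorithm 2: Lazy Refusal with trials (view of agent $v$)**
>
> 1. Run Algorithm 1 throughout with $p_v=1/2$, initially with an arbitrary ranking.
> 2. For each $e\in E_v$, keep an interval of radius $r(n_e)$ around its empirical mean, where $n_e$ counts its signings. Once these intervals are pairwise disjoint, adopt their order permanently.
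> 3. Until then, request a trial of at most one contract per round, selecting each with probability $1/(2d)$.
> 4. In any round with no request made and exactly one received, grant it. Both parties then sign only that contract in this round.

**Regret Guarantee**

**Theorem 3.2.** *On every network, Algorithm 2 satisfies*
$$R(T)\le 32d\left(\frac{64\log T}{\Delta^2}+1\right)+16m^2+6m.$$

**Remark (Different terms).** The three terms come from exploration, from Theorem 3.1, and from rare failures of concentration. The first has optimal order. Some $K\times K$ markets with a unique stable matching force $\Omega(K\log T/\Delta^2)$ unstable rounds on every uniformly efficient protocol (Chen et al., 2026, Claim 1, adapting Sankararaman et al., 2021).

### 3.3 Learning without Trials

A trial is a favour to a neighbour. In the next algorithm, an agent only ever signs contracts that it ranks highest among its options.

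Agent $v$ estimates $\mu_{v,e}$ by the mean $\hat\mu_e$ of its first $k_e\le n_e$ rewards from $e$. It ranks contracts by the index $\hat\mu_e+2r(k_e)$, breaking ties in a fixed order. Contract $e$ is *doubtful* for $v$ if some $g$ ranked below $e$ satisfies
$$\hat\mu_g+r(k_g)\ge\hat\mu_e-r(k_e).$$

> **Algorithm 3: Optimistic Lazy Refusal (view of agent $v$)**
>
> Set all $k_e=0$ and $\hat\mu_e=0$. In every round:
> 1. Play one round of Algorithm 1 with $p_v=1/2$, choosing the $q_v$ highest-ranked options.
> 2. While some doubtful $e$ has $n_e\ge\max\{2k_e,1\}$, set $k_e=n_e$ and recompute the ranking.

The difficulty is that the optimistic rankings may admit no stable outcome, so that the market cycles. We show that if it cycles more than the true preferences require, then some doubtful contract is signed in a constant fraction of rounds. The cycling therefore supplies the samples that end it.

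**Regret Guarantee**

**Theorem 3.3.** *Let $k^*=256\log T/\Delta^2$ and $\ell=2+\log_2\min\{k^*,T\}$. On every network, Algorithm 3 satisfies*
$$R(T)=O\left(\frac{m\log T}{\Delta^2}+m^5\ell\right).$$
*On a two-sided network it also satisfies*
$$I(T)=O\left(\min\left\{\frac{m\log T}{\Delta},\sqrt{mT\log T}\right\}+m^3\ell\right).$$

**Remark (Different terms).** The first term of each bound pays for learning. The second pays for the lack of coordination, and for a fixed market it grows only as $\log\log T$.

## 4 Lower Bounds

Both results in this section apply to centralized algorithms too.

**Theorem 4.1.** *Fix any consistent choice function $C$ that violates Definition 2.1. For markets made of unit-demand agents and copies of $C$, deciding solvability is NP-hard. Unless NP = RP, no algorithm finds a stable outcome in expected polynomial time in all such markets that are solvable.*

**Remark.** The proof adapts the fan-out argument of Mayr and Subramanian (1992) and Feder (1992) for networks of gates. Fleiner (2010) proved hardness for the substitutable class as a whole.

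**Theorem 4.2.** *For every $\Delta\in(0,1/8]$, there are two solvable six-agent roommates markets with gap $\Delta$ such that every algorithm has, on one of them,*
$$I(T)\ge\frac{\log(1+\Delta^3T)}{32\Delta^2}.$$
*Taking $\Delta=T^{-1/3}$ gives $I(T)=\Omega(T^{2/3})$.*

**Remark.** The two-sided rates in Theorem 3.3 therefore cannot extend to general networks. There, the rate $\log T/\Delta^2$ is optimal even for $I(T)$.

## 5 Discussion and Future Work

One remembered bit per contract and a random delay suffice for a market on any network to find a stable outcome in polynomial time, whenever one exists. The same rule lets all agents learn their preferences as they go.

Our model differs from that of Pagare and Ghosh in two ways. First, either party may reopen a contract, since a general network has no proposing side. Second, we target stability, since such a network has no player-optimal matching. In a two-sided market, our bounds control player-optimal regret when the stable matching is unique, and pessimal regret in general.

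We do not know whether the factor $m$ in Theorem 3.3 can be reduced to $d$ without trials, and we have not optimized its additive term. Our quadratic lower bound uses a sparse market, so Lazy Refusal may be faster on dense ones.

## A Appendix

### A.1 Supporting Lemmas

In this subsection all agents are non-amplifying, and $\|x-y\|$ is the Hamming distance. For a bit $z=(v,e)$, let $\bar z$ be the other party's bit for $e$, and let $p_z=p_v$. The definition of $f$ gives three facts.

- **(F1)** $f_z$ does not depend on $x_z$, and $f_z(x)=0$ whenever $x_{\bar z}=1$.
- **(F2)** Agent $v$ chooses $e$ if and only if $x_{\bar z}=0$ and $f_z(x)=0$.
- **(F3)** A contract is signed if and only if both its bits are $0$ and neither is pending.

A *run* of $f$ uses independent coins $\xi_{t,z}\sim\mathrm{Bernoulli}(p_z)$. It sets $X_{t+1,z}=f_z(X_t)$ if $\xi_{t,z}=1$, and otherwise leaves the bit unchanged.

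**Lemma A.1.** *For all $x,y$ we have $\|f(x)-f(y)\|\le\|x-y\|$. Along a run, $|\Pi(X_t)|$ never increases.*

*Proof.* Flipping one bit changes one agent's options between some $A$ and $A+e$. If $e\notin C(A+e)$, consistency leaves its choice unchanged, so its set of unchosen options changes only in $e$. If $e\in C(A+e)$, that set changes in at most one contract by Definition 2.1. The triangle inequality gives the first claim.

If $x'$ is obtained from $x$ by flipping some pending bits, then
$$\|f(x')-x'\|\le\|f(x')-f(x)\|+\|f(x)-x'\|\le\|x'-x\|+\|f(x)-x'\|=\|f(x)-x\|.\qquad\square$$

Two runs $X,Y$ are *aligned* in round $t$ if $\Pi(X_t)=\Pi(Y_t)$.

**Lemma A.2.** *Two runs of $f$ that use the same coins fail to be aligned in at most $4m^2/\delta^2$ rounds in expectation, whatever their initial states.*

*Proof.* Let
$$G_t=\sum_z\frac{\mathbf 1\{X_{t,z}=Y_{t,z}\}}{p_z}\in[0,2m/\delta].$$
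Then $G_{t+1}-G_t=\sum_z\xi_{t,z}c_z/p_z$, where
$$c_z=\mathbf 1\{f_z(X_t)=f_z(Y_t)\}-\mathbf 1\{X_{t,z}=Y_{t,z}\}.$$
Given the past, this increment has mean
$$\sum_zc_z=\|X_t-Y_t\|-\|f(X_t)-f(Y_t)\|\ge0.$$
Its variance is $\sum_zc_z^2(1-p_z)/p_z\ge\sum_zc_z^2$. Now $c_z\ne0$ exactly when $z$ is pending in one run and not in the other. Since $G_t\ge0$, it follows that
$$\mathbb E[G_{t+1}^2\mid\text{past}]\ge G_t^2+\mathbf 1\{\text{round }t\text{ is not aligned}\}.$$
Take expectations, sum over $t$, and use $G_t^2\le4m^2/\delta^2$. $\square$

**Lemma A.3.** *There is a set $Z$ of bits, containing at most one bit of each contract and partitioned into $\kappa$ cycles of length at least $2$, with the following property. From a suitable initial state, the run always has exactly one pending bit on each cycle and none outside $Z$. When a cycle's pending bit flips, the next bit on that cycle becomes the pending one.*

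We call this run the *reference run*.

*Proof.* Let $Q$ be a minimal subcube with $f(Q)\subseteq Q$, and let $Z$ be its set of free bits.

We first show that $f$ is an isometry of $Q$. For a periodic orbit $P\subseteq Q$ of $f$, put $\phi(x)=\sum_{u\in P}\|x-u\|$. Since $f$ permutes $P$, Lemma A.1 gives $\phi(f(x))\le\phi(x)$. As $\phi$ is a sum of functions of single bits, its minimizers on $Q$ form a subcube. This subcube is invariant, so it equals $Q$. Thus $\phi$ is constant on $Q$, which forces
$$\|f(x)-f(u)\|=\|x-u\|\quad\text{for all }x\in Q\text{ and all periodic }u\in Q.$$
Choose an idempotent iterate $\rho=f^j$ with $j\ge1$, and take $u=\rho(x)$. Applying the identity $j$ times gives $\|x-u\|=\|\rho(x)-\rho(u)\|=0$. So every point of $Q$ is periodic, and $f$ is an isometry of $Q$.

An isometry of a cube permutes and negates coordinates. Hence $f_{\pi(z)}(x)=x_z\oplus s_z$ on $Q$, for a permutation $\pi$ of $Z$ and signs $s_z\in\{0,1\}$. The signs on each cycle of $\pi$ have odd sum. Otherwise we could fix that cycle's bits so that none is pending, and obtain a smaller invariant subcube.

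We can therefore choose a point of $Q$ with exactly one pending bit per cycle. Bits outside $Z$ are never pending on $Q$. By (F1), each cycle has length at least $2$, so flipping its pending bit $z$ makes $\pi(z)$ pending in place of $z$.

If both $z$ and $\bar z$ were in $Z$, then (F1) would force $f_z=1-x_{\bar z}$ and $f_{\bar z}=1-x_z$ on $Q$. This is a cycle with even sign sum, a contradiction.

Finally, a run started at a minimizer of $|\Pi|$ always has $\kappa$ pending bits, by Lemma A.1. By Lemma A.2, it is almost surely aligned with the reference run in some round. So there are $\kappa$ cycles. $\square$

**Lemma A.4.** *(i) The stable outcomes are exactly the outcomes signed at fixed points of $f$.*

*(ii) Suppose no contract has two pending bits at $x$. Let $S$ be the set of agents that choose an unsigned contract. Then $|S|\le|\Pi(x)|$, and every blocking contract has a party in $S$.*

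*Proof.* (i) Given a stable $M$, let each $v$ refuse $B_v$. Then $O_v=M_v\cup B_v$, so the state is fixed and $M$ is signed. Conversely, at a fixed point no contract is refused by both parties, by (F1). Let $B_v$ be the refusals of $v$, and let $M$ be the set of unrefused contracts. Then $O_v=M_v\cup B_v$ and $C_v(O_v)=M_v$.

(ii) An unsigned contract with no pending bit has a bit with $x_z=f_z(x)=1$, by (F3). It is an unchosen option of one party and is not an option of the other.

A contract with one pending bit $z$ is unsigned, and we claim that exactly one party chooses it. If $x_z=0$, then $f_z(x)=1$, so $x_{\bar z}=f_{\bar z}(x)=0$ and the owner of $\bar z$ chooses it. If $x_z=1$, then $x_{\bar z}=f_{\bar z}(x)=0$ and $f_z(x)=0$, so the owner of $z$ chooses it. Hence $|S|\le|\Pi(x)|$.

Let $M$ be the signed outcome. An unsigned contract $e$ with no party in $S$ has no pending bit, so it is an unchosen option of some $v\notin S$. Since $C_v(O_v)=M_v$, consistency gives $C_v(M_v+e)=M_v$. Thus $e$ does not block. $\square$

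### A.2 Proof of Theorem 3.1

Drive the market and the reference run with the same coins. By Lemma A.2, at most $4m^2/\delta^2$ rounds are not aligned in expectation.

(a) By Lemma A.4(i), $\kappa=0$. The state in an aligned round is therefore a fixed point. It never changes again, and its outcome is stable.

(b) An aligned round has $\kappa$ pending bits, no two on the same contract. Lemma A.4(ii) shows that its outcome is $\kappa$-stable. With unit demand the agents of $S$ are unmatched, so removing these at most $\kappa$ agents leaves a stable matching.

Conversely, suppose that removing $k$ agents leaves a solvable market. Take a fixed point of the smaller market, and let each deleted contract be refused by exactly one removed party. The remaining agents keep their options and have no pending bits. A removed agent refuses exactly its options and chooses at most one of them, so it has at most one pending bit. Hence $\kappa\le k$.

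(c) Place $m$ unit-demand agents on a cycle, each preferring its successor to its predecessor. Start with nobody refusing its successor, a property that persists. Let $y_v$ indicate that $v$ refuses its predecessor. The update is $y_v\leftarrow1-y_{v+1}$.

Since $m$ is even, we can start with exactly two pending bits at distance $m/2$. Each moves one step backwards with probability $1/2$ per round, and they vanish when they meet. Until then, some agent is unmatched and blocks with its predecessor. Their distance is a symmetric walk with steps in $\{-1,0,1\}$ and step variance $1/2$, absorbed at $0$ and $m$. Its expected duration is $(m/2)^2/(1/2)=m^2/2$. $\square$

### A.3 Proof of Theorem 3.2

Draw all rewards in advance, independently of the agents' coins. Let $\mathcal G$ be the event that, for all $(v,e)$ and $k\le T$, the mean of the first $k$ rewards is within $r(k)$ of $\mu_{v,e}$. The subGaussian tail bound gives
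$$\mathbb P(\mathcal G^c)\le2m\cdot T\cdot2T^{-2}=4m/T.$$
So $\mathcal G^c$ contributes at most $4m$ to $R(T)$ or $I(T)$. Here and in Section A.4, we fix rewards in $\mathcal G$ and take expectations over the coins.

Any order an agent adopts is correct. It adopts one at the latest when each of its contracts has $k_0=\lfloor64\log T/\Delta^2\rfloor+1$ samples, because $4r(k_0)<\Delta$.

Until then, consider a contract $e$ between this agent and $w$. In each round the agent requests $e$ with probability $1/(2d)$. Agent $w$ makes no request with probability at least $1/2$, and no third agent asks $w$ with probability at least $1/2$. Given the past these events are independent, so $e$ is tried with probability at least $1/(8d)$.

By the Chernoff bound, a $\mathrm{Binomial}(32dk_0,1/(8d))$ variable is below $k_0$ with probability at most $e^{-k_0}\le1/T$. Hence, except with probability $2m/T$, every agent has adopted its order after $32dk_0$ rounds. Trials have then stopped, and Theorem 3.1(b) bounds the remaining regret by $16m^2$. The total is at most $32dk_0+16m^2+6m$. $\square$

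### A.4 Proof of Theorem 3.3

**Lemma A.5.** *On $\mathcal G$, the following hold for every agent, whose subscript we omit.*

*(i) A contract that is not doubtful is truly better than every contract ranked below it.*

*(ii) If $g$ is ranked below $e$, then $\mu_g-\mu_e\le3r(k_e)$.*

*(iii) If $e$ is doubtful, then $k_e\le k^*$.*

*Proof.* Write $r_e=r(k_e)$. Part (i) follows from the definition and $\mathcal G$. For (ii),
$$\mu_g\le\hat\mu_g+2r_g\le\hat\mu_e+2r_e\le\mu_e+3r_e.$$
For (iii), assume $k_e\ge1$ and let $g$ witness the doubt. Adding $\hat\mu_e-r_e\le\hat\mu_g+r_g$ to $\hat\mu_g+2r_g\le\hat\mu_e+2r_e$ gives $r_g\le3r_e$. Thus $\mu_e-\mu_g\le2r_e+2r_g\le8r_e$. Together with (ii), this gives $\Delta\le8r_e$, that is, $k_e\le k^*$. $\square$

**Step 1: Epochs and windows.** An *epoch* is a maximal interval of rounds with unchanged estimates. A count $k_e$ changes only when it is at most $\min\{k^*,T\}$, and each change after the first at least doubles it. So there are at most $2m\ell+1$ epochs.

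Within an epoch, the market is a run of the map $\hat f$ defined by the current rankings. Let $\hat\kappa$ be the value of $\kappa$ for $\hat f$. At the start of each epoch, launch a reference run $Y$ of $\hat f$ with the market's coins. Epochs start at stopping times, so Lemma A.2 bounds the expected number of non-aligned rounds in each by $16m^2$.

A round is *useful* if some signed contract is doubtful for one of its parties. At the start of such a round, that contract has $n_e<\max\{2k_e,1\}\le2k^*$. So there are at most $3mk^*$ useful rounds.

Cut time into windows of $W=64m^2$ rounds, discarding fewer than $W$ rounds at the end. Call a window

- *disturbed* if it contains a non-aligned round or the first round of an epoch;
- *productive* if it contains at least $W/16$ useful rounds;
- *type I* if in one of its rounds an agent chooses a contract that is doubtful for it;
- *type II* if $\hat\kappa>\kappa$ in its first round.

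Let $D,P,N_1,N_2$ be the expected numbers of these windows, in that order. The counts above give
$$D\le(2m\ell+1)(16m^2+1),\qquad P\le48mk^*/W.\tag{1}$$

In a window that is not type I, every agent makes its true choice, by Lemma A.5(i). If the window is also undisturbed and not type II, Lemma A.4(ii) shows that all its outcomes are $\kappa$-stable. It therefore remains to bound $N_1$ and $N_2$.

**Step 2: Type I windows.** Call a window *typical* if every cycle of the reference run advances at least $(W-1)/3$ times between the window's first and last rounds. Here we use the reference run in force in the first round, continued through the window. Given the past, each cycle's count is $\mathrm{Binomial}(W-1,1/2)$. By Hoeffding's inequality, the window is typical with conditional probability at least $1-me^{-(W-1)/18}\ge1/2$.

A cycle of length $L$, where $2\le L\le m$, passes through $2L$ configurations in cyclic order. A given bit is non-pending with a given value in $L-1$ of them. In a typical window, each bit of $Z$ is therefore non-pending in $Y$ with each of the two values for at least
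$$(L-1)\left\lfloor\frac{W}{6L}\right\rfloor\ge\frac W{12}-m\ge\frac W{16}\tag{2}$$
rounds.

Suppose window $j$ is type I, windows $j$ and $j+1$ are undisturbed, and window $j+1$ is typical. Let $e$ be a doubtful contract chosen in window $j$. Both windows lie in one epoch, so $e$ stays doubtful. Consider its two bits.

- A bit outside $Z$ is never pending in these windows, so it is constant. By (F2), applied in the round when $e$ was chosen, its value is $0$.
- At most one bit lies in $Z$. It is pending and flips in the same rounds in the market as in $Y$. By (2), it is $0$ and non-pending in at least $W/16$ rounds of window $j+1$.

By (F3), $e$ is signed at least $W/16$ times in window $j+1$, which is thus productive. Whether window $j$ is type I is determined before the coins of window $j+1$ are tossed. Summing over all windows but the last gives
$$\tfrac12(N_1-1)\le2D+P.\tag{3}$$

**Step 3: Type II windows.** At the start of a type II window, launch a run of the true map $f$ from the market's current state, with the market's coins. By Lemmas A.2 and A.3, it has more than $\kappa$ pending bits in at most $16m^2$ rounds in expectation. By Markov's inequality, it reaches $\kappa$ pending bits within the window with conditional probability at least $3/4$.

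If the window is neither disturbed nor type I, this run coincides with the market and has $\hat\kappa>\kappa$ pending bits throughout. So a type II window is disturbed or type I with conditional probability at least $3/4$. Hence
$$\tfrac34N_2\le D+N_1.\tag{4}$$

By (1), (3) and (4), the regret for any fixed rewards in $\mathcal G$ is at most
$$W(1+D+N_1+N_2)=O(mk^*+m^5\ell).$$
Adding $4m$ for $\mathcal G^c$ proves the first bound.

**Step 4: Two-sided networks.** With quotas, $\hat f$ is nonincreasing in every bit, so all signs in the proof of Lemma A.3 equal $1$. Consecutive bits of a cycle belong to opposite sides, so every cycle would have even sign sum. Hence there are no cycles, and each aligned round is at a fixed point of $\hat f$. The other rounds contribute $O(m^3\ell)$ to $I(T)$.

In an aligned round with an unstable outcome, let $e$ be a blocking contract of largest margin. It is an unchosen option of some party $v$, whose quota is filled by signed contracts ranked above $e$. Charge the round to the truly worst of these, $g$. By Lemma A.5, $g$ is doubtful for $v$ and the margin is at most $\min\{1,3r(k_g)\}$. If this is the $j$-th signing of $g$, then $j\le\max\{2k_g,1\}$, so the margin is at most $9\sqrt{\log T/j}$.

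If $a_g$ rounds are charged to $g$, their margins sum to at most $18\sqrt{a_g\log T}$. We have $a_g\le3k^*$ and $\sum_ga_g\le T$. The first inequality bounds the total by $O(m\log T/\Delta)$. The second, with Cauchy–Schwarz, bounds it by $18\sqrt{mT\log T}$. $\square$

### A.5 Proof of Theorem 4.1

There are a set $A$, a contract $e\notin A$ and distinct $g,h\in A$ such that each of $g,h$ lies in exactly one of $C(A)$ and $C(A+e)$. By consistency, $e\in C(A+e)$. We build Boolean circuits with feedback, whose wires are contracts directed from a sender to a receiver.

- A *NOR gate* is a unit-demand agent that ranks its one or two input wires above its output wire. With one input it is a NOT gate.
- A *splitter* is a copy of $C$ with input $e$ and outputs $g,h$, each feeding a NOT gate. Every other contract of $A$ leads to a leaf agent that accepts it. Every contract outside $A+e$ leads to a leaf that accepts nothing.

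The splitter's equations give each output the value $1$ exactly when it lies in $C(A+e)$, if $e$ has value $1$, or in $C(A)$, if $e$ has value $0$. After adding NOT gates as needed, a splitter makes two copies of its input. We claim that the market is solvable if and only if the circuit's equations have a solution.

Given a solution, sign every wire of value $1$, except a gate's lower-ranked input when both inputs have value $1$. Let each splitter sign $C(A+e)$ or $C(A)$ according to its input. Assign wires of value $0$ to their senders, and unsigned wires of value $1$ to their receivers. Assign the remaining unsigned contracts of $A$ to the splitter, and those outside $A+e$ to their leaves. Every agent then has $C_v(M_v\cup B_v)=M_v$.

Conversely, take a fixed point with outcome $M$. Say that $v$ *wants* $c$ if $c\in C_v(O_v+c)$, and give a wire the value $1$ if its sender wants it. Let $A_v$ be the contracts of $v$ wanted by their other party. At a fixed point nobody refuses a contract it wants, so $M_v\subseteq A_v\subseteq O_v$. Consistency gives $M_v=C_v(A_v)$.

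Hence a NOR gate holds an input exactly when some input has value $1$, and it wants its output exactly when it holds no input. For a splitter, $A_v$ is $A+e$ or $A$ according to the value of $e$. Since $g,h\in O_v$, it wants each of them exactly when that contract lies in $C(A_v)$. All the equations hold, which proves the claim.

Now take a Boolean formula. Represent each variable by a splitter with one copy fed back to its input, so that both values are allowed. Compute the formula's value $b$ with NOR gates and splitters. Add a loop, closed through two NOT gates, that imposes $y=\mathrm{NOR}(b,y)$. This equation has a solution exactly when $b=1$.

The market has polynomial size and is solvable exactly when the formula is satisfiable. Any stable outcome reveals a satisfying assignment, according to which variable splitters sign their inputs. This proves both statements. $\square$

### A.6 Proof of Theorem 4.2

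Place agents $1,\dots,6$ on a cycle. Each values its successor at $3/4$ and its predecessor at $1/4$. Add the chords $24$ and $15$, and for $\sigma=\pm1$ set
$$\mu_{2,24}=\mu_{1,15}=\tfrac12,\qquad\mu_{4,24}=\tfrac14+\sigma\Delta,\qquad\mu_{5,15}=\tfrac14-\sigma\Delta.$$
Rewards are independent Gaussians of variance $1$. Both markets have gap $\Delta$.

Signing a chord leaves agent $3$ or agent $6$ unmatched. So the only perfect matchings are $M_-=\{12,34,56\}$ and $M_+=\{23,45,61\}$. In market $\sigma$, the matching $M_\sigma$ is stable, while a chord blocks $M_{-\sigma}$ with margin $\Delta$. In any other matching, an unmatched agent and its predecessor block with margin at least $1/4$.

Let $\mathbb P_\pm$ be the laws of the history in the two markets. Let $I_\pm$ be the cumulative instabilities, $I=\max\{I_+,I_-\}$ and $u=16\Delta^2I$. The markets differ only on the chords. Under $\mathbb P_+$, at most $4I$ rounds contain a chord in expectation, and each contributes at most $4\Delta^2$ to the relative entropy. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le u$.

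Let $F$ be the event that $M_-$ is signed in at least $T/2$ rounds. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
$$\mathbb P_+(F)+\mathbb P_-(F^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}.$$
Therefore
$$2I\ge\frac{\Delta T}{2}\big(\mathbb P_+(F)+\mathbb P_-(F^c)\big)\ge\frac{\Delta T}{4}e^{-u},$$
which rearranges to $ue^u\ge2\Delta^3T$. Since $e^{2u}\ge1+2ue^u$, we obtain $u\ge\frac12\log(1+\Delta^3T)$. This is the stated bound. $\square$
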